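# The Price of Unstable Selection in Conformalized Multiple Testing: Minimax Rates in Labels and Reruns

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictive models are often used to screen a subgroup of candidates that was itself chosen from the data. Selective conformal p-values control the false discovery rate (FDR) in this situation when the selection rule is stable. We determine the cost of dropping stability. Suppose there are $n$ labeled and $m\ge n$ test units, all i.i.d., and a black-box rule selects $k\le m/2$ test units as an arbitrary function of all covariates, without seeing the $n$ labels. If the rule can be rerun $T$ times, the minimax mean squared error for estimating the realized false discovery proportion of the selected set is, up to absolute constants,

$$\min\Big\{1,\ \frac mk\Big(\frac{\log(em/k)}{n}+\frac1{T+1}\Big)\Big\}.$$

The rate is attained in polynomial time by calibration weights learned from the reruns. For rules that rank their selections, these weights give a test with finite-sample FDR control. When the rate tends to zero, the test approaches an oracle that knows the test labels and reports at least $k$ top-ranked units. Otherwise, no procedure does so uniformly over rules and distributions. The upper bounds and the FDR guarantee extend to known, bounded covariate shift.

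## 1 Introduction

A common use of a predictive model is to find, in a large pool, the individuals whose unobserved response is of interest, such as patients at risk or active compounds. The data are a labeled set $\mathcal D_c=\{(X_i,Y_i)\}_{i=1}^n$ and a test set $\mathcal D_u=\{X_j\}_{j=n+1}^{n+m}$. For a nonempty proper subset $\mathcal A\subset\mathbb R$, one tests

$$H_{0,j}:Y_j\notin\mathcal A\quad\text{v.s.}\quad H_{1,j}:Y_j\in\mathcal A.$$

Write $h_i=\mathbb 1\{Y_i\notin\mathcal A\}$ and $h(I)=\sum_{i\in I}h_i$. The false discovery proportion of a set $I$ of test units is $\mathrm{FDP}(I)=h(I)/(1\vee|I|)$. The FDR is the expected FDP of the rejection set.

Often only a data-dependent subset $\hat{\mathcal S}_u$ of the test units is examined. Wang, Huo, Peng and Zou [23] formulated the problem of FDR control within such a subset. They apply the selection rule to the labeled data as well and calibrate on the units it picks. Their guarantees require a stable rule. They leave open the case of unstable rules, with clustering of the test data alone as an example, and the case of distribution shift.

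An unstable rule may return an unrelated set when one observation changes. It need not define a region of the covariate space, so there may be no evident set of labeled units comparable to the selected ones. We ask how many labels and how many runs of the rule are then needed, and how small the selected set can be.

### 1.1 Our contributions

We allow every *covariate-based* rule, meaning any rule that does not see the responses in $\mathcal D_c$ or in the test set. Let $\nu=\min(n,m)$. For a target size $k\le m$ and a budget of $T\ge0$ reruns, put

$$\delta=\min\Big\{1,\ \frac mk\Big(\frac{\log(em/k)}{\nu}+\frac1{T+1}\Big)\Big\}.\tag{1}$$

- **The minimax rate.** For i.i.d. data with $n\le m$ and $k\le m/2$, the minimax squared error for the FDP of $k$ selected units is of order $\delta$ (Theorem 3.4). For comparison, counting the roughly $kn/m$ labeled units in a region fixed in advance gives order $m/(kn)$. With $n$ reruns, arbitrary selection therefore costs a factor $\log(em/k)$. This is a constant when a fixed fraction is selected.
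- **A polynomial-time procedure.** A semidefinite program turns the reruns into nonnegative calibration weights and a bound on their error. The resulting test controls the FDR for all $n,m,T$ and has a power guarantee against an oracle that knows the test labels (Theorem 3.3). Both statements allow known, bounded covariate shift.
- **The threshold for oracle power.** For i.i.d. data with $n\le m$ and $k\le m/2$, the oracle can be approached uniformly if and only if $k\gg(m/n)\log(en)$ and $T\gg m/k$ (Corollary 3.5).

### 1.2 Connections to existing works

**Conformalized multiple testing** The Benjamini–Hochberg (BH) procedure controls the FDR on conformal p-values [3, 13]. Scores learned from the data can be handled through symmetry, pruning or masking [1, 11, 12, 18]. For completely general scores, the permutation construction of [12] needs factorially many fits. Bounds on the FDP that are uniform over p-value thresholds appear in [9, 21], and they rely on exchangeable scores. A rule that knows which units are test units generally destroys that exchangeability.

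**Selective inference** Conformal inference after structured selection is studied in [2, 10, 23]. Jin and Ren [14] obtain selection-conditional coverage for any rule symmetric in the labeled data, by swapping one test unit at a time. Their reference sets can be small for an unstable rule. To our knowledge, these works give neither an FDP estimation rate nor a power guarantee that is uniform over unstable rules. Limits on evaluating algorithms that do see labels are given in [8, 17].

**Estimation from randomly collected data** The closest technical work is by Chen, Valiant and Valiant [6]. Given a joint law for a sample set and a target set, they compute nearly the best linear weights by semidefinite programming. Brown-Cohen [5] accelerates this by online learning. Our program (2) is a sign-constrained version of theirs. Their guarantee is relative to the best linear weights, and they ask which laws permit small error. We show that a random paired split suffices, however the target depends on it, and we find the optimal error and number of draws.

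The proof borrows the Gaussian PAC-Bayes argument for margins [15, 19] (see [16] for sharp margin bounds) and Christiano's log-determinant regularizer [7].

## 2 Methodology

### 2.1 Recap: testing after selection

Given scores $V_i$ and a picked labeled set $\hat{\mathcal S}_c$, the method of [23] applies BH to

$$p_j=\frac{1+\sum_{i\in\hat{\mathcal S}_c}h_i\mathbb 1\{V_i\le V_j\}}{1+\sum_{i\in\hat{\mathcal S}_c}h_i},\qquad j\in\hat{\mathcal S}_u.$$

It thus rejects an initial segment of a ranked list, and estimates the false discoveries by counting picked labeled nulls with equal weights. We keep this form and learn the weights.

**Definition 2.1** (Covariate-based rule). A covariate-based rule $\mathbf S$ is a measurable map from $(X_1,\dots,X_{n+m})$ and an independent random seed to an ordered list $\hat{\mathcal S}_u$ of distinct test units.

No symmetry or continuity is required. For example, $\mathbf S$ may cluster the test covariates, choose a cluster, and rank its members by a model fitted on separate training data.

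**Assumption 2.2.** The labeled and test samples are independent, each is i.i.d., and they share the law of $Y$ given $X$. The density of the test covariate law with respect to the labeled one is proportional to a known function $\omega$ with $1\le\omega\le\Gamma$.

The i.i.d. case is $\omega\equiv\Gamma=1$.

### 2.2 Calibration weights from reruns

Match the first $\nu$ labeled positions to $\nu$ distinct test positions chosen uniformly at random. Name the two members of the $i$-th pair $2i-1$ and $2i$, in random order. The observed data form *copy* $0$.

Each further copy $t=1,\dots,T$ reassigns the two positions within every pair independently. Of two paired units $a,a'$, unit $a$ takes the test position with probability $\omega(X_a)/\{\omega(X_a)+\omega(X_{a'})\}$, as in weighted permutation methods [4, 22]. Unpaired units stay in place. Let $U_t$ and $C_t$ be the paired units in test and labeled positions, respectively. We run $\mathbf S$ on each new copy with a fresh seed. This needs only covariates.

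Let $I$ be a set determined by the list, such as the whole list or a fixed range of ranks. Let $I_t$ be its version in copy $t$, and let $B_t\subseteq U_t$ be the paired units in $I_t$. We solve

$$\begin{aligned}\text{minimize }\ &\operatorname{tr}\Lambda\quad\text{over diagonal }\Lambda\text{ and vectors }w_t\in[0,\infty)^{2\nu}\text{ supported on }C_t,\\ \text{subject to }\ &\sum_{t=0}^T(\mathbf 1_{B_t}-w_t)(\mathbf 1_{B_t}-w_t)^\top\preceq\Lambda.\end{aligned}\tag{2}$$

The copies are passed to the solver in uniformly random order. Our estimate of $h(I)$ and its error certificate are

$$\hat h(I)=\frac m\nu\sum_{i\in C_0}w_{0,i}h_i,\qquad \hat V(I)=\Big(\frac m\nu\Big)^2\frac{\operatorname{tr}\Lambda}{T+1}.\tag{3}$$

By a Schur complement, (2) is a semidefinite program of size polynomial in $\nu$ and $T$. Any feasible point within a factor two of the optimum suffices for all results below.

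### 2.3 The testing procedure

Fix $k\le m$, the smallest number of discoveries worth reporting, and set $g=\lceil k\delta\rceil$. Let $R_j$ consist of the first $\min(jg,|\hat{\mathcal S}_u|)$ units of the list, with $R_0=\emptyset$. Call $j$ a *candidate* if $|R_j|\ge k$ and $R_j\ne R_{j-1}$.

To handle all candidates together we use the dyadic decomposition of the Rademacher–Menshov argument [20]. Let $d(i)$ be the largest power of two dividing $i$. For $i\in\mathcal J=\{i\in\mathbb N:k/(2g)<i\le\lceil m/g\rceil\}$, define

$$I^{(i)}=R_i\setminus R_{i-d(i)},\qquad a_i=\min\{m,g\,d(i)\},\qquad c_i=\frac{4(1+\log_2i)}{(ig)^2}.$$

Let $\mathcal P(j)$ contain $j$ and the positive integers reached from it by repeating $i\mapsto i-d(i)$. For a candidate $j$ we have $\mathcal P(j)\subseteq\mathcal J$, and the blocks $I^{(i)}$, $i\in\mathcal P(j)$, partition $R_j$.

---

**Algorithm 1** Rerun-weighted conformal testing

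**Input:** $\mathcal D_c$, $\mathcal D_u$, rule $\mathbf S$, function $\omega$, budget $T$, size $k$, level $\alpha\in(0,1)$.

**Step 1 (Selection)** Run $\mathbf S$ on copies $0,\dots,T$.

**Step 2 (Calibration)** Compute $\hat h(I^{(i)})$ and $\hat V(I^{(i)})$ for every $i\in\mathcal J$, using the same random order of the copies.

**Step 3 (Construction)** For each candidate $j$, set $\widehat{\mathrm{FDP}}_j=|R_j|^{-1}\sum_{i\in\mathcal P(j)}\hat h(I^{(i)})$. Set $\hat\sigma=\sigma_0+\hat\sigma_1$, where

$$\sigma_0^2=\frac m\nu\sum_{i\in\mathcal J}c_ia_i,\qquad\hat\sigma_1^2=\sum_{i\in\mathcal J}c_i\hat V(I^{(i)}).$$

**Output:** $\hat{\mathcal R}=R_j$ for the largest candidate with $\widehat{\mathrm{FDP}}_j+\hat\sigma\le\alpha$, or $\emptyset$ if there is none.

---

## 3 Theoretical guarantee

Let $\tilde h(I)=(m/\nu)h(B_0)$, the estimate we could form if the labels of the paired test units were known. Let $\mathcal G$ record the matching, the named observations with their responses, the unpaired observations, and the shuffled copies with their lists. It does not record which copy is the observed one.

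**Proposition 3.1** (The certificate is valid). *Under Assumption 2.2, if $\mathbf S$ is covariate-based and $|I|\le a$ always, then*

$$\mathbb E\{\tilde h(I)-h(I)\}^2\le\frac{am}\nu,\qquad\mathbb E\big[\{\hat h(I)-\tilde h(I)\}^2\mid\mathcal G\big]\le\hat V(I).$$

This follows from symmetry. The main work is to show that no rule can make the certificate large.

**Theorem 3.2** (The certificate is small). *Under Assumption 2.2, if $\mathbf S$ is covariate-based and $|I|\le a$ always, where $1\le a\le m$, then*

$$\mathbb E\hat V(I)\le C\,am\Big(\frac{\log(em/a)}\nu+\frac1{T+1}\Big),$$

*where $C$ depends only on $\Gamma$.*

The idea is as follows. The dual of (2) assigns a unit vector $v_i$ to each paired unit. It asks that $\sum_{i\in B_t}v_i$ be far from every nonnegative combination of the vectors in $C_t$. That requires a direction in which many test vectors are large and no labeled vector is positive. For fixed vectors and a random split, a dimension-free margin bound excludes all such directions at once. Since the bound holds for all sets of a given size, it does not matter how $B_t$ was chosen. The dual vectors can also depend on the splits, and a potential argument shows that this costs only the term $1/(T+1)$.

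### 3.1 FDR control and power

Let $\mathcal R^*(\beta)$ be the longest initial segment of the list with at least $k$ units and FDP at most $\beta$, or $\emptyset$ if none exists. This oracle uses the true test labels.

**Theorem 3.3.** *Under Assumption 2.2, for every covariate-based rule, Algorithm 1 satisfies $\mathrm{FDR}\le\alpha$. Moreover, for every $\varepsilon\in(0,1)$,*

$$\Pr\Big(\mathrm{FDP}(\hat{\mathcal R})>\alpha+\varepsilon\ \text{ or }\ \hat{\mathcal R}\not\supseteq\mathcal R^*(\alpha-\varepsilon)\Big)\le\frac{C\,\delta\log^3(e/\delta)}{\varepsilon^2},\tag{4}$$

*where $C$ depends only on $\Gamma$.*

Consider the clustering question of [23] with $n=m=T$ and $k$ a fixed fraction of $m$. For any clustering algorithm, Algorithm 1 controls the FDR. It also makes every discovery that the oracle makes at level $\alpha-O_P(n^{-1/2}\log^{3/2}n)$.

### 3.2 Minimax optimality

A *$T$-rerun procedure* sees $\mathcal D_c$, $\mathcal D_u$ and $\hat{\mathcal S}_u$. It may call the rule on $T$ further inputs, chosen adaptively and not necessarily from the data. It may use randomness and unlimited computation. Define

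$$\mathfrak M(n,m,k,T)=\inf_{\hat F}\ \sup_{\mathbf S,P}\ \mathbb E\{\hat F-\mathrm{FDP}(\hat{\mathcal S}_u)\}^2.$$

The infimum is over $T$-rerun estimators. The supremum is over covariate-based rules that select exactly $k$ units and laws $P$ of the i.i.d. data.

**Theorem 3.4.** *There are absolute constants $c,C>0$ such that, for all $1\le n\le m$, $1\le k\le m/2$ and $T\ge0$,*

$$c\,\delta\le\mathfrak M(n,m,k,T)\le C\,\delta.$$

*The estimator $\min\{1,\hat h(\hat{\mathcal S}_u)/k\}$ attains the upper bound.*

The two terms of $\delta$ have separate causes. The logarithmic term is forced by one fully known rule, which seeks out cells containing no labeled unit. The rerun term is forced by rules that use the test covariates alone. When a fixed fraction is selected, the rate is $1/\min(n,T+1)$, so labels and reruns enter on equal terms.

**Corollary 3.5.** *Fix $\alpha\in(0,1)$ and let $(n,m,k,T)$ vary along a sequence with $n\le m$ and $k\le m/2$. The following are equivalent.*

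*(i) There are $T$-rerun procedures $\hat{\mathcal R}\subseteq\hat{\mathcal S}_u$ for which the probability in (4) tends to zero for every $\varepsilon>0$, uniformly over covariate-based rules and i.i.d. laws.*

*(ii) $\delta\to0$, that is, $kn/\{m\log(en)\}\to\infty$ and $kT/m\to\infty$.*

*Under (ii), Algorithm 1 achieves (i) with $\mathrm{FDR}\le\alpha$ throughout.*

## 4 Limitations and discussions

The rule must not see the calibration labels, and any covariate shift must be known and bounded. The lower bounds cover $n\le m$, and the rate may improve when $n$ is much larger than $m$. Our logarithmic lower bound uses the labeled covariates, so rules based only on test data could be slightly easier.

The estimation rate and the threshold for oracle power are sharp, but we do not know whether the factor $\log^3(e/\delta)$ in (4) is needed. We have not optimized constants or run numerical studies. Algorithm 1 needs a prespecified $k$ and subtracts a margin from $\alpha$, so the method of [23] remains the natural choice for stable rules.

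## A Technical proofs

### A.1 Revisit of notations

Constants $c,C>0$ may change from line to line. They depend only on $\Gamma$, and are absolute in Sections A.6 and A.7. Let $\Phi$ be the standard normal distribution function. Let $\mathcal E$ be the set of $2\nu\times2\nu$ positive semidefinite matrices with unit diagonal. Semidefinite duality, which applies because both programs are strictly feasible, gives

$$\min\{\operatorname{tr}\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq M\}=\max_{K\in\mathcal E}\langle K,M\rangle.\tag{5}$$

Let $\mathcal Z$ record the matching, the named observations with their responses, and the unpaired observations. We use two facts.

**(F1)** Given $\mathcal Z$, copies $0,\dots,T$ and their lists are i.i.d. In each copy the pairs are oriented independently, and each unit is in the labeled position with probability at least $p=1/(1+\Gamma)$. Indeed, by Bayes' rule, the reassignment law of Section 2.2 is the conditional law of the observed orientation.

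**(F2)** Consequently, given the matching, the data in every copy have the law of the original data. They and their list are therefore independent of the matching. If $|I|\le a$ always, then $|B_t|$ given $I_t$ is hypergeometric, with mean and variance at most $\mu=a\nu/m$.

### A.2 Auxiliary lemmas

**Lemma A.1** (One split). *Fix $K\in\mathcal E$ and $b\in[1,\nu]$, and put $\ell=\log(e\nu/b)$. Let $(U,U^c)$ be the test and labeled sides of a random orientation as in (F1). With probability at least $1-C/b$, the following holds for all $B\subseteq U$ with $|B|\le b$. There is $w\ge0$ supported on $U^c$ such that $x=\mathbf 1_B-w$ satisfies*

$$x^\top(K+\ell\,\mathrm{Id})x\le C_0\,b\ell,$$

*where $C_0$ depends only on $\Gamma$.*

*Proof.* Write $K_{ij}=\langle v_i,v_j\rangle$ with unit vectors $v_i\in\mathbb R^{2\nu}$, and set $\lambda=p/2$.

*Step 1: a good event.* For any fixed $\chi\in\{0,1\}^{2\nu}$,

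$$\mathbb E\exp\Big(\lambda\sum_{i\in U}\chi_i-\sum_{i\notin U}\chi_i\Big)\le1.\tag{6}$$

The expectation factors over pairs. A pair with two zeros contributes $1$, and a pair with two ones contributes $e^{\lambda-1}\le1$. A mixed pair contributes at most $(1-p)e^{p/2}+p/e\le1-p/2+p/e\le1$.

For $1\le j\le\nu$, define $\tau_j>0$ by $\tau_j^2=8\log\{8\nu/(\lambda j)\}$. Let $G$ be an independent standard Gaussian vector. Let $\Xi_j$ be the expectation, over $G$ alone, of the exponential in (6) with $\chi_i=\mathbb 1\{\langle v_i,G\rangle>\tau_j\}$. Then $\mathbb E\Xi_j\le1$. By Markov's inequality, the event

$$\log\Xi_j\le\lambda j/8\quad\text{for all }\sqrt b<j\le\nu$$

fails with probability at most $\sum_{j>\sqrt b}e^{-\lambda j/8}\le C/b$. We work on this event.

*Step 2: a bound in every direction.* Take any vector $u$. Put $f_i=\langle u,v_i\rangle$ and $D=\sum_{i\notin U}(f_i)_+^2$. Apply the variational inequality $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\log\mathbb E_Pe^F$ with $P=N(0,\mathrm{Id})$ and $Q=N(\beta u,\mathrm{Id})$. For every $\beta>0$ it gives

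$$\lambda\sum_{i\in U}\Phi(\beta f_i-\tau_j)\le\sum_{i\notin U}\Phi(\beta f_i-\tau_j)+\frac{\beta^2\|u\|^2}2+\log\Xi_j.$$

Let $f_{(j)}$ be the $j$-th largest value of $f$ on $U$. Suppose $j>\sqrt b$ and $f_{(j)}>0$, and choose $\beta=\tau_j/f_{(j)}$. The left side is then at least $\lambda j/2$.

On the right, the units with $f_i\le f_{(j)}/2$ contribute at most $\nu e^{-\tau_j^2/8}=\lambda j/8$ to the sum. There are at most $4D/f_{(j)}^2$ other units. Rearranging,

$$f_{(j)}^2\le\frac{16D+2\tau_j^2\|u\|^2}{\lambda j}.$$

For $j\le\sqrt b$, use $f_{(j)}\le\|u\|$ instead. For $j\le b$ we have $\tau_j^2\le C\log(e\nu/j)\le C\ell\sqrt{b/j}$. Summing over $j\le b$ yields, for all $u$ and all $B\subseteq U$ with $|B|\le b$,

$$\sum_{i\in B}f_i\le C\sqrt b\,\big(\sqrt\ell\,\|u\|+\sqrt D\big).\tag{7}$$

*Step 3: the weights.* Let $w\ge0$, supported on $U^c$, minimize

$$W=\|u\|^2+\ell\|w\|^2,\qquad u=\sum_{i\in B}v_i-\sum_{i\notin U}w_iv_i.$$

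The first-order conditions are $\ell w_i=(f_i)_+$ for $i\notin U$. They imply $W=\sum_{i\in B}f_i$ and $D=\ell^2\|w\|^2\le\ell W$. Hence (7) gives $W\le C\sqrt{b\ell W}$, so $W\le Cb\ell$. Finally, $x^\top(K+\ell\,\mathrm{Id})x=W+\ell|B|$. □

**Lemma A.2** (Potential). *For $\gamma,\ell>0$ and symmetric $M$, let*

$$\Psi(M)=\max_{K\in\mathcal E}\{\langle K,M\rangle+\gamma\log\det(K+\ell\,\mathrm{Id})\},$$

*and let $K_M$ be the maximizer.*

*(a) If $x^\top(K_M+\ell\,\mathrm{Id})x\le\gamma/2$, then $\Psi(M+xx^\top)\le\Psi(M)+\gamma$.*

*(b) For every $x$, $\Psi(M+xx^\top)\le\Psi(M)+\|x\|_1^2$.*

*(c) $\max_{K\in\mathcal E}\langle K,M\rangle\le\Psi(M)-\Psi(0)+2\gamma\nu/\ell$.*

*Proof.* (a) Put $A=K_M+\ell\,\mathrm{Id}$. Optimality gives $\langle K-K_M,M+\gamma A^{-1}\rangle\le0$ for every $K\in\mathcal E$. Set

$$Z=A^{-1/2}(K+\ell\,\mathrm{Id})A^{-1/2},\qquad y=A^{1/2}x/\sqrt\gamma,$$

so that $\|y\|^2\le1/2$. Then $\langle K-K_M,M\rangle\le\gamma(2\nu-\operatorname{tr}Z)$ and $x^\top Kx\le\gamma y^\top Zy$. Therefore

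$$\begin{aligned}\langle K,M+xx^\top\rangle+\gamma\log\det(K+\ell\,\mathrm{Id})-\Psi(M)&\le\gamma\big[\log\det Z-\operatorname{tr}\{Z(\mathrm{Id}-yy^\top)\}+2\nu\big]\\&\le-\gamma\log(1-\|y\|^2)\le\gamma.\end{aligned}$$

The second inequality applies $\log z\le z-1$ to the eigenvalues of $Z^{1/2}(\mathrm{Id}-yy^\top)Z^{1/2}$. Now maximize over $K$.

(b) All entries of $K$ lie in $[-1,1]$.

(c) For $K\in\mathcal E$ we have $2\nu\log\ell\le\log\det(K+\ell\,\mathrm{Id})\le2\nu\log(1+\ell)$, where the upper bound is Hadamard's inequality. The two bounds differ by at most $2\nu/\ell$. □

### A.3 Proof of Proposition 3.1

Given the observed data, their responses and the list, $h(B_0)$ is hypergeometric with mean $\nu h(I)/m$. Its variance is at most its mean. This proves the first bound.

For the second, let $\mathbf h\in\{0,1\}^{2\nu}$ be the null indicators of the named units, and let $x_t=\mathbf 1_{B_t}-w_t$. Then $\tilde h(I)-\hat h(I)=(m/\nu)\langle x_0,\mathbf h\rangle$. The solver's output and $\mathbf h$ are $\mathcal G$-measurable. By (F1), the place of copy $0$ in the shuffled order is uniform given $\mathcal G$. Thus

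$$\mathbb E[\langle x_0,\mathbf h\rangle^2\mid\mathcal G]=\frac{\sum_t\langle x_t,\mathbf h\rangle^2}{T+1}\le\frac{\mathbf h^\top\Lambda\mathbf h}{T+1}\le\frac{\operatorname{tr}\Lambda}{T+1}.\qquad\square$$

### A.4 Proof of Theorem 3.2

Recall that $\mu=a\nu/m$. By (3) and (5), it suffices to exhibit admissible weights for which $M=\sum_tx_tx_t^\top$ satisfies

$$\mathbb E\max_{K\in\mathcal E}\langle K,M\rangle\le C\mu\{(T+1)\log(em/a)+\nu\}.\tag{8}$$

These weights serve only to bound the optimal value, so they need not treat the copies symmetrically.

If $\mu<1$, take all $w_t=0$. By (F2), the left side of (8) is at most $\sum_t\mathbb E|B_t|^2\le2\mu(T+1)$.

Otherwise set $b=\min(\nu,2\mu)$, $\ell=\log(e\nu/b)$ and $\gamma=2C_0b\ell$. Then $\mu\le b\le2\mu$ and $1\le\ell\le\log(em/a)$. We choose the weights in the order $t=0,\dots,T$, writing $M_t=\sum_{s<t}x_sx_s^\top$.

By (F1), given $\mathcal Z$, the matrix $K_{M_t}$ is independent of copy $t$. Call copy $t$ *good* if the conclusion of Lemma A.1 holds for this matrix and $|B_t|\le b$. For a good copy, take $w_t$ from that lemma. Then $\Psi$ increases by at most $\gamma$, by Lemma A.2(a). For any other copy, take $w_t=0$. Then $\Psi$ increases by at most $|B_t|^2$, by Lemma A.2(b).

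If $|B_t|>b$, then $b=2\mu$ and $|B_t|\le2(|B_t|-\mathbb E[|B_t|\mid I_t])$. Hence (F2) gives $\mathbb E[|B_t|^2\mathbb 1\{|B_t|>b\}]\le4\mu$. The expected increase of $\Psi$ in each step is therefore at most

$$\gamma+b^2\cdot C/b+4\mu\le Cb\ell.$$

Lemma A.2(c) now bounds the left side of (8) by $Cb\ell(T+1)+4C_0b\nu$, which proves (8). □

### A.5 Proof of Theorem 3.3

*Uniform error.* For a candidate $j$, we have $|R_j|\ge k\ge g$ and $|R_j|>(j-1)g$. Hence $|R_j|\ge jg/2$. Every $i\in\mathcal P(j)$ is at most $j$ and has the same number of binary digits, so $|\mathcal P(j)|\le1+\log_2i$. By Cauchy–Schwarz, any reals $e_i$ satisfy

$$\max_{j\text{ candidate}}\Big(\frac1{|R_j|}\sum_{i\in\mathcal P(j)}e_i\Big)^2\le\sum_{i\in\mathcal J}c_ie_i^2.$$

An empty maximum is zero. Let $\Delta_0$ and $\Delta_1$ be the square roots of the left side for $e_i=(\tilde h-h)(I^{(i)})$ and $e_i=(\hat h-\tilde h)(I^{(i)})$, respectively. Every candidate satisfies $|\widehat{\mathrm{FDP}}_j-\mathrm{FDP}(R_j)|\le\Delta_0+\Delta_1$. By Proposition 3.1,

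$$\mathbb E\Delta_0^2\le\sigma_0^2,\qquad\mathbb E[\Delta_1^2\mid\mathcal G]\le\hat\sigma_1^2.\tag{9}$$

*FDR control.* If $\sigma_0>\alpha$, nothing is rejected. Otherwise, a rejection requires $\hat\sigma\le\alpha$, because $\widehat{\mathrm{FDP}}_j\ge0$. Hence

$$\mathrm{FDP}(\hat{\mathcal R})\le\mathbb 1\{\hat\sigma\le\alpha\}(\alpha-\sigma_0-\hat\sigma_1+\Delta_1)+\Delta_0.$$

Since $\hat\sigma_1$ is $\mathcal G$-measurable, (9) bounds the expectation by $(\alpha-\sigma_0)+\sigma_0=\alpha$.

*Size of the margin.* Inequality (4) is trivial when $\delta=1$, so assume $\delta<1$. Then $k\delta\ge m/\nu\ge1$, which gives $\delta\le g/k\le2\delta$. Since $\sum_{2^q\le i<2^{q+1}}d(i)\le(q+1)2^q$,

$$\sum_{i\in\mathcal J}c_ia_i\le\sum_{q\ge0:\,2^q>k/(4g)}\frac{4(q+2)^2}{2^qg}\le\frac{C\log^2(ek/g)}k.$$

Also $\log(em/a_i)\le\log(em/g)\le\log(em/k)\log(ek/g)$. Theorem 3.2 therefore gives $\mathbb E\hat V(I^{(i)})\le Ca_ik\delta\log(ek/g)$. Together with $m/\nu\le k\delta$, this yields

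$$\mathbb E\hat\sigma^2\le C\delta\log^3(e/\delta).\tag{10}$$

*Power.* Suppose $2\delta+\Delta_0+\Delta_1+\hat\sigma\le\varepsilon$. Then $\mathrm{FDP}(\hat{\mathcal R})\le\alpha+\varepsilon$. If $\mathcal R^*(\alpha-\varepsilon)$ has size $r\ge k$, then $j=\lceil r/g\rceil$ is a candidate, and $R_j$ contains the oracle's set and fewer than $g$ further units. So $\mathrm{FDP}(R_j)\le\alpha-\varepsilon+2\delta$, and $\widehat{\mathrm{FDP}}_j+\hat\sigma\le\alpha$. It follows that $\hat{\mathcal R}\supseteq\mathcal R^*(\alpha-\varepsilon)$. Markov's inequality for $(2\delta+\Delta_0+\Delta_1+\hat\sigma)^2$, with (9) and (10), proves (4). □

### A.6 Proof of Theorem 3.4

The upper bound follows from Proposition 3.1 and Theorem 3.2 with $a=k$. For the lower bound it suffices to treat the two terms of (1) separately.

Both constructions use a finite set of covariate values, one response value in $\mathcal A$ and one outside it. We use the standard fact that a binomial variable whose mean is at least an integer $b$ is at least $b$ with probability at least $1/2$.

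**The label term.** Set

$$b=\Big\lceil\min\Big\{k,\frac m{4n}\log\frac{em}k\Big\}\Big\rceil,\qquad J=\lfloor m/b\rfloor\ge2.$$

Let $X$ be uniform on $J$ values, called cells. Give each cell an independent fair bit, which is the null indicator of all its units. This defines a prior on i.i.d. laws.

Call a cell *hidden* if it contains no labeled unit and at least $b$ test units. Let $Z$ be the number of hidden cells. The rule takes $b$ test units from each of $\min(Z,\lfloor k/b\rfloor)$ hidden cells, and then adds test units in index order until it has $k$.

We have $J\ge m/(2b)$, and $4nb/m\le\log(em/k)+4$ because $n\le m$. A given cell is therefore hidden with probability at least

$$\tfrac12(1-1/J)^n\ge\tfrac12e^{-4nb/m}\ge ck/m.$$

Thus $\mathbb EZ\ge ck/b\ge c$.

The events that two given cells are hidden are negatively correlated. For the labeled sample, this follows from $(1-2/J)^n\le(1-1/J)^{2n}$. For the independent test sample, it holds because the count in one cell is stochastically decreasing in the count in the other. Hence $\operatorname{Var}Z\le\mathbb EZ$, and the Paley–Zygmund inequality gives $\Pr(Z\ge\mathbb EZ/2)\ge c$.

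Given the observations, the bits of cells without labeled units remain independent and fair. Calls to this fixed rule carry no information about them. The Bayes risk is the expected posterior variance of the FDP, so it is at least

$$\frac{b^2}{4k^2}\,\mathbb E\min(Z,\lfloor k/b\rfloor)\ge\frac{cb}k\ge c\min\Big\{1,\frac{m\log(em/k)}{kn}\Big\}.$$

**The rerun term.** Set $Q=\lfloor m/(2k)\rfloor\ge m/(4k)$ and $L=\lceil2(T+1)/Q\rceil$. Let $X$ be uniform on a finite set $\mathcal X$ with $|\mathcal X|\ge4(n+m)^2$, divided into $Q$ equal regions. Draw the following independently:

- standard Gaussians $G_l(x)$, for $l\le L$ and $x\in\mathcal X$;
- fair signs $s_{r,l}$, for $r\le Q$ and $l\le L$;
- a uniform pair $\eta(\mathbf x)\in[Q]\times[L]$, for every $\mathbf x\in\mathcal X^m$.

A point $x$ in region $r$ is null exactly when $\sum_ls_{r,l}G_l(x)>0$. On test covariates $\mathbf x$ with $\eta(\mathbf x)=(r,l)$, the rule selects the first $k$ test units in region $r$ with $G_l>0$. If there are fewer than $k$ such units, or if $\mathbf x\notin\mathcal X^m$, it selects the first $k$ test units. This defines a prior on pairs $(\mathbf S,P)$.

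Let $(r,l)$ be the value of $\eta$ at the observed test covariates. Form a second instance by negating $s_{r,l}$, and negating $G_l(x)$ at every $x$ in region $r$ that is not an observed test covariate. Keep the covariates, $\eta$ and the estimator's seed unchanged. This transformation preserves the joint law. Let $F$ and $F'$ be the FDPs in the two instances.

Let $E_1$ be the event that all $n+m$ covariates are distinct and at least $k$ test units lie in region $r$ with $G_l>0$. Outside the event of a repeated covariate, that count can be coupled to equal a $\mathrm{Bin}(m,1/(2Q))$ variable, whose mean is at least $k$. Hence $\Pr(E_1)\ge1/2-1/4=1/4$.

Let $E_2$ be the event that, in the first instance, no call with test covariates different from the observed ones has $\eta=(r,l)$. Each new test input receives a fresh uniform value of $\eta$. So, given the covariates, $G$, $s$ and $(r,l)$, the event $E_2$ has probability at least $1-T/(QL)\ge1/2$.

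On $E_1$, the two instances have the same labeled data and the same selected set. On $E_1\cap E_2$, induction over the calls shows that they also give the same answers, and hence the same estimate.

On $E_1$, a selected unit changes its label exactly when

$$\Big|\sum_{l'\ne l}s_{r,l'}G_{l'}(X_j)\Big|<G_l(X_j),$$

and all changes are in the same direction. Given the covariates, $(r,l)$, $s$ and the signs of $G_l$, this event has probability $(2/\pi)\arcsin(L^{-1/2})$. Consequently $\mathbb E[\mathbb 1_{E_1\cap E_2}|F-F'|]\ge c/\sqrt L$.

The two instances have the same Bayes risk, and $(z-F)^2+(z-F')^2\ge(F-F')^2/2$ for every $z$. The risk is therefore at least

$$\tfrac14\,\mathbb E[\mathbb 1_{E_1\cap E_2}(F-F')^2]\ge\frac cL\ge c\min\Big\{1,\frac m{k(T+1)}\Big\}.\qquad\square$$

### A.7 Proof of Corollary 3.5

Put $x=m/k\ge2$. Then $x\log(ex)/n\to0$ if and only if $x\log(en)/n\to0$. For the forward direction, consider $x\le\sqrt n$ and $x>\sqrt n$ separately. For the converse, note that eventually $x\le n$. So the two forms of (ii) agree. Theorem 3.3 shows that (ii) implies (i), with FDR control.

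Now assume (i), and suppose that $\delta\ge\delta_0>0$ along a subsequence. Consider rules that select exactly $k$ units. For every fixed $\varepsilon>0$, the event $\{\hat{\mathcal R}=\hat{\mathcal S}_u\}$ distinguishes $\mathrm{FDP}(\hat{\mathcal S}_u)\le\alpha-\varepsilon$ from $\mathrm{FDP}(\hat{\mathcal S}_u)>\alpha+\varepsilon$, with error probability tending to zero uniformly.

This forces $k\to\infty$. Indeed, when the labels are independent fair coins, the FDP equals $0$ and $1$ with probability $2^{-k}$ each, independently of the decision.

Fix an integer $Q$ and let $\kappa=\min(\alpha,1-\alpha)$. For each $q\in\{1/Q,2/Q,\dots,1\}$, replace every $h_i$ by an independent Bernoulli variable with mean $\alpha+\kappa(h_i-q)$. The new data are i.i.d., their labeled part can be simulated, and the selection is unchanged. Their FDP is

$$\alpha+\kappa\{\mathrm{FDP}(\hat{\mathcal S}_u)-q\}+O_P(k^{-1/2}),$$

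uniformly over rules and laws.

Run the procedure for each $q$, and report the smallest $q$ for which $\hat{\mathcal R}=\hat{\mathcal S}_u$, or $1$ if there is none. With probability tending to one, this estimate is within $2/Q$ of the original FDP. It uses $QT$ reruns and has risk at most $4/Q^2+o(1)$. Theorem 3.4 bounds the same risk below by $c\delta_0/Q$, which is a contradiction for large $Q$. □
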